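# Robustness and Consistency in Linear Quadratic Control with Untrusted Predictions and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear quadratic control with untrusted predictions, Li et al. gave a self-tuning policy with competitive ratio $1+O(\varepsilon/(\mathsf{OPT}+\varepsilon))+O(\mu\log T/\mathsf{OPT})$, where $\varepsilon$ is the prediction error and $\mu$ is the variation of the perturbations and predictions. That policy needs the system matrices, and $\mu$ can be linear in the horizon $T$. We remove both limitations. A randomized policy that knows neither the matrices nor a stabilizing controller attains the bound with $\mu$ replaced by a constant. Its expected regret against the best linear predictive controller for the true system is $O(\log T+\sqrt{\min\{\varepsilon,\mathsf{OPT}\}\log T})$. We prove a matching lower bound for $\log T\le\varepsilon\le T^{1-\Omega(1)}$. In state dimension $n$, the guarantee tolerates an adversary that sees the actions with a lag of $n+1$ steps. For $n\ge2$, a lag of $n$ can force regret $\Omega(\sqrt T)$ even when $\varepsilon=O(1)$.

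---

A predictive controller relies on a forecast of the perturbations and on a model of the plant. Work on learning-augmented linear quadratic control has mainly treated the forecast as untrusted and the model as exact. In that setting, Li, Yang, Qu, Shi, Yu, Wierman and Low [1] tune a trust parameter online and prove

$$
\frac{\mathsf{ALG}}{\mathsf{OPT}}\le 1+2\|H\|\frac{\varepsilon}{\mathsf{OPT}+C\varepsilon}+O\Big(\frac{\mu\log T}{\mathsf{OPT}}\Big). \tag{1}
$$

Here $H$ and $C$ depend on the system, and $\mu$ is the sum of the self-variations of the perturbations and the predictions. The theorem assumes that a weighted energy of the predictions grows linearly in $T$ and that the learned parameters stay in $[0,1]$. Already for a perfectly predicted alternating signal, $\mu=\Theta(T)$.

Without the model, the controller cannot compute the perturbations from the states. An unexpected state may then be due to a bad forecast or to a bad model. Exploration can separate the two, but general results for unknown systems pay an additive $\widetilde O(\sqrt T)$ for it, however good the forecast is. This leads to the question:

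> *Can a controller exploit untrusted predictions on an unknown system, and pay for learning the system only in proportion to how hard the prediction errors make it?*

**Contributions.** We show that it can, and we determine the price.

**Theorem (Informal).** *There is a randomized policy, given only a compact set of stabilizable systems containing the true one, such that for all bounded sequences of perturbations and predictions,*

$$
\frac{\mathbb E[\mathsf{ALG}]}{\mathsf{OPT}}\le 1+\|H\|\min\Big\{\frac{\varepsilon}{\mathsf{OPT}},\frac1C\Big\}+O\Big(\frac{\log T+\sqrt{\min\{\varepsilon,\mathsf{OPT}\}\log T}}{\mathsf{OPT}}\Big).
$$

The second term is never larger than the second term of (1). The square root can be absorbed into it by an arbitrarily small increase of $\|H\|$, which leaves $O(\log T/\mathsf{OPT})$ (Theorem 3.2). Neither of the two assumptions of [1] above is needed, and neither is controllability. When the model is known, the policy is deterministic and the bound holds against the fully adaptive adversary of [1].

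The underlying regret bound (Theorem 3.1) compares with a class of linear predictive controllers that contains every fixed trust parameter. Theorem 4.1 shows that its term $\sqrt{\varepsilon\log T}$ is optimal, including the logarithm. Theorem 4.2 shows that for unknown systems randomization is necessary and our condition on the adversary is sharp.

The main new ingredient is the exploration rule. The policy probes the system at random times, at a rate set by the observed residuals of an online regression. The same regression removes the predictable part of the response from each probe. As a result, the estimation noise is governed by $\min\{\varepsilon,\mathsf{OPT}\}$, although the controller observes neither quantity.

**Related Work.** Li, Liu and Yue [2] extend confidence learning to perturbations with latent components. Li [3] removes the variation term of (1) through a delayed gradient method, whose regret is $O(\sqrt{Tk+k^2})$ for a prediction window $k$. That work also treats nonlinear and constrained problems, but its linear quadratic results assume known matrices.

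Without predictions, polylogarithmic regret is possible for known systems [4, 5]. For unknown systems and oblivious perturbations, Simchowitz [5] obtains regret $\widetilde O(\sqrt T)$, allowing also partial observation and changing costs. The rate $\sqrt T$ is unavoidable in the worst case [6]. Goel, Agarwal, Singh and Hazan [7] attain the optimal prediction-free competitive ratio on unknown controllable systems, up to an additive $\widetilde O(\sqrt T)$. For fixed quadratic costs, our bound replaces the horizon in these rates by the prediction error.

Several of our tools come from earlier work. Stabilization by large initial inputs is due to Chen and Hazan [8]. Random-sign identification and disturbance-action policies are used in [9], and regression as a prefilter for identification in [10]. Delayed feedback appears in [3, 4], and the interleaving technique in [11]. We also use quadratic sensitivity to gradient errors [5, 12], small-loss bounds from smoothness [13], the worst-case analysis of the Widrow–Hoff rule [14], and doubly robust estimation [15]. Theorem 4.1 adapts the van Trees argument of Keskin and Zeevi [16] to a noise budget spread over all time scales.

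## 1 Preliminaries

Let $T\ge3$ and $L:=\log T$. The state $x_t\in\mathbb R^n$ and the action $u_t\in\mathbb R^m$ satisfy

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,
$$

and the cost is

$$
\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T .
$$

Here $Q,R\succ0$, and $P\succeq Q$ is the stabilizing solution of the discrete algebraic Riccati equation. Put

$$
K:=(R+B^\top PB)^{-1}B^\top PA,\qquad F:=A-BK,\qquad H:=B(R+B^\top PB)^{-1}B^\top .
$$

It is standard that $F$ has spectral radius below one and that these matrices depend continuously on the stabilizable pair $(A,B)$.

The controller observes the states. It knows $Q$, $R$, $T$ and a compact set $\mathcal S$ of stabilizable pairs that contains $(A,B)$. The setting of [1] is the case where $\mathcal S$ is a singleton. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Semicolons denote vertical stacking.

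### 1.1 Untrusted Predictions

Predictions $\widehat w_0,\dots,\widehat w_{T-1}$ are given at time $0$. We assume $\|x_0\|,\|w_t\|,\|\widehat w_t\|\le\overline w$ for a known $\overline w$. Both sequences are extended by zero outside $\{0,\dots,T-1\}$. For a sequence $y$, let $\psi_t(y):=\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Py_\tau$. The prediction error of [1], and its value after the best rescaling of the predictions, are

$$
\varepsilon:=\sum_{t=0}^{T-1}\|\psi_t(w-\widehat w)\|^2,\qquad
\varepsilon_*:=\min_{\lambda\in[0,1]}\sum_{t=0}^{T-1}\|\psi_t(w-\lambda\widehat w)\|^2 .
$$

**Definition 1.1.** An adversary has **lag $d$** if each $w_t$ is a function of $u_0,\dots,u_{t-d}$.

A fully adaptive adversary has lag $0$. A sequence fixed in advance has every lag.

### 1.2 Defining Competitiveness and Regret

Let $\mathsf{ALG}$ be the controller's cost. Let $\mathsf{OPT}$ be the least cost of any action sequence for the true system and the realized perturbations, assumed positive whenever we divide by it. Consistency refers to the ratio $\mathsf{ALG}/\mathsf{OPT}$ when $\varepsilon=0$, and robustness to this ratio for arbitrary $\varepsilon$.

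**Definition 1.2.** Fix $D>0$ and $\gamma\in(0,1)$. The class $\Pi$ of **linear predictive controllers** consists of the policies

$$
u_t=-Kx_t+\sum_{k\ge1}M_kw_{t-k}+\sum_{k\in\mathbb Z}N_k\widehat w_{t+k},\qquad \|M_k\|,\|N_k\|\le D\gamma^{|k|}.
$$

With $\mathsf{ALG}(\pi)$ denoting the cost of $\pi$ on the realized perturbations,

$$
\mathsf{Regret}:=\mathsf{ALG}-\min_{\pi\in\Pi}\mathsf{ALG}(\pi).
$$

The letter $c$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\mathcal S,Q,R,\overline w,D,\gamma$.

### 1.3 Background: Existing Algorithms

The $\lambda$-confident controller $\pi_\lambda$ of [1] plays

$$
u_t=-Kx_t-\lambda(R+B^\top PB)^{-1}B^\top\psi_t(\widehat w).
$$

We take $D$ and $\gamma$ large enough that $\pi_\lambda\in\Pi$ for all $\lambda\in[0,1]$ and all systems in $\mathcal S$. Compactness permits this. The cost identity of Yu et al. [17], restated as Lemma 3 in [1], gives

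$$
\mathsf{ALG}(\pi_\lambda)-\mathsf{OPT}=\sum_{t=0}^{T-1}\psi_t(w-\lambda\widehat w)^\top H\,\psi_t(w-\lambda\widehat w).
$$

As in [1], $C>0$ denotes a constant such that $\mathsf{OPT}\ge C\sum_t\|\psi_t(w)\|^2$ for all $w$. One exists uniformly over $\mathcal S$. Indeed, $\sum_t\|\psi_t(w)\|^2\le c\sum_t\|w_t\|^2$, and writing $w_t=x_{t+1}-Ax_t-Bu_t$ along the optimal trajectory gives $\sum_t\|w_t\|^2\le c\,\mathsf{OPT}$. Therefore

$$
\min_{\pi\in\Pi}\mathsf{ALG}(\pi)\le\mathsf{OPT}+\|H\|\varepsilon_*,\qquad \varepsilon_*\le\min\{\varepsilon,\mathsf{OPT}/C\}. \tag{2}
$$

## 2 Consistent and Robust Control with an Approximate Model

We first stabilize the system at constant cost. We then give a controller whose regret is quadratic in the error of an estimated impulse response.

### 2.1 Warmup: Stabilization

**Lemma 1.** *There are constants $\kappa$ and $\rho_0<1$, and a deterministic procedure lasting $m(n+1)$ steps, with the following property. Against every adversary, its states and actions have norm at most $c$, and it returns a gain $K_0$ with $\|K_0\|\le c$ such that both $\bar A:=A-BK_0$ and $F$ belong to*

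$$
\mathcal X:=\{X\in\mathbb R^{n\times n}:\ \|X\|\le\kappa,\ X\text{ has spectral radius at most }\rho_0\}.
$$

Fix $\rho$ with $\max\{\rho_0,\gamma\}<\rho<1$. Let $h:=\lceil L/\log(1/\rho)\rceil$, so that $\rho^h\le1/T$. After stabilization we write $u_t=-K_0x_t+v_t$, and the dynamics become

$$
x_{t+1}=\bar Ax_t+Bv_t+w_t .
$$

Define $G_k:=\bar A^{k-1}B$ and $G:=(G_1;\dots;G_{n+1})$. Without controllability, $G$ need not determine $\bar A$. It does determine the whole impulse response, in a Lipschitz manner.

**Lemma 2.** *Given $\widehat G=(\widehat G_1;\dots;\widehat G_{n+1})$, let $X\in\mathcal X$ minimize $\sum_{k=1}^n\|\widehat G_{k+1}-X\widehat G_k\|$, and set $\widetilde G_k:=X^{k-1}\widehat G_1$. Then*

$$
\sum_{k\ge1}\|\widetilde G_k-G_k\|\le c\|\widehat G-G\|_F .
$$

Both lemmas are proved in Appendix A.

### 2.2 Gradient-Tuned Control

The controller starts learning at a time $t_0$. Its feature vector $\phi_t$ stacks

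- $\rho^{k/2}(x_{t-k+1};x_{t-k};u_{t-k})$ for $1\le k\le T$, replaced by zero when $t-k<t_0$;
- $\rho^{|k|/2}\widehat w_{t+k}$ for $|k|\le T$.

Each unobserved $w_s$ is a fixed linear function of $(x_{s+1},x_s,u_s)$. Hence every policy in $\Pi$ is, up to a transient, a fixed linear function of $\phi_t$. Lemma 4 in Appendix A makes this precise and supplies the constant $V\ge\sqrt m$ used below.

> **Algorithm 1: Gradient-Tuned Control**
>
> Keep $h+1$ learners. Learner $i$ stores a matrix $U^{(i)}$, initially $0$, and a number $S^{(i)}$, initially $1$.
>
> A *learning step* at time $t$, with estimate $\widehat G$, uses learner $i=t\bmod(h+1)$.
>
> 1. Let $U_t$ be the Frobenius projection of $U^{(i)}$ onto $\{U:\|U\|_F\le V,\ \|U\phi_t\|\le V\}$. Play $v_t=U_t\phi_t$.
> 2. If $t+h\le T-1$, then once $u_{t+h}$ has been chosen, use the matrices $\widetilde G_k$ of Lemma 2 to compute
> $$\widehat g_t:=2Ru_t+2\sum_{k=1}^h\widetilde G_k^\top\big(Qx_{t+k}-K_0^\top Ru_{t+k}\big).$$
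> Set $S^{(i)}\leftarrow S^{(i)}+\|\widehat g_t\|^2$, and then $U^{(i)}\leftarrow U_t-\widehat g_t\phi_t^\top/\sqrt{S^{(i)}}$.

Each learner is updated before its next turn.

**Theorem 2.1.** *Suppose $\|x_{t_0}\|\le c$, and let $J_0$ be the cost incurred before $t_0$. Suppose every $t\ge t_0$ is a learning step, except for $\mathsf N$ steps at which $\|v_t\|\le V$. Let $\delta(t)$ be the Frobenius error of the estimate used at learning step $t$. Then on every run,*

$$
\mathsf{Regret}\le c\Big(J_0+\mathsf N+\sum_t\delta(t)^2+L+\sqrt{L\varepsilon_*}\Big).
$$

The proof is in Appendix B.

## 3 Self-Tuning Control with Unknown Dynamics

It remains to keep $\sum_t\delta(t)^2$ small with few exploratory steps. Let $t_0=m(n+1)$. Divide the remaining time into blocks $j=1,\dots,\bar\jmath$ of $n+1$ steps each, with block $j$ starting at time $s_j$. In the at most $n$ leftover steps, play $v_t=0$.

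Let $v_{[j]},w_{[j]},\widehat w_{[j]}$ stack the values in block $j$, and let $Y_j:=(x_{s_j+1};\dots;x_{s_j+n+1})$. Unrolling the dynamics gives

$$
Y_j=\mathcal T(G)v_{[j]}+\mathcal Ox_{s_j}+\mathcal Ww_{[j]} . \tag{3}
$$

Here $\mathcal T(G)$ is the block lower triangular Toeplitz matrix with first block column $G$, and

$$
\mathcal O:=(\bar A;\dots;\bar A^{n+1}),\qquad \mathcal W:=\mathcal T\big((I;\bar A;\dots;\bar A^n)\big).
$$

We predict the last two terms of (3) from $z_j:=(x_{s_j};\widehat w_{[j]})$.

The policy always has $\|v_t\|\le V$, so its states are bounded by a known constant. Fix a constant $\eta>0$ with $\eta\|z_j\|^2\le1$. Fix also Frobenius balls $\mathcal B_G$ and $\mathcal B_Z$, centered at $0$ and of constant radius, that contain every possible $G$ and every possible $[\mathcal O,\lambda\mathcal W]$ with $\lambda\in[0,1]$, respectively.

> **Algorithm 2: Self-Tuning Control with Residual-Driven Probing**
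>
> Run the procedure of Lemma 1. Set $\widehat G^1=0$ and $Z_1=0$, and let $\alpha_1\ge1$ be a sufficiently large constant. For $j=1,\dots,\bar\jmath$:
>
> 1. Let $p_j:=\alpha_j/(j+\alpha_j)$. Independently draw $I_j\sim\mathrm{Bernoulli}(p_j)$ and a uniform $\xi_j\in\{\pm1\}^m$.
> 2. If $I_j=1$, play the probe $v_{[j]}=(\xi_j;0;\dots;0)$. Otherwise, take $n+1$ learning steps of Algorithm 1 with estimate $\widehat G^j$.
> 3. Compute the residual $r_j:=Y_j-\mathcal T(\widehat G^j)v_{[j]}-Z_jz_j$, and update
> $$Z_{j+1}:=\mathrm{Proj}_{\mathcal B_Z}\big(Z_j+\eta r_jz_j^\top\big),\qquad \alpha_{j+1}:=\sqrt{\alpha_j^2+\|r_j\|^2/L},$$
> $$\widehat G^{j+1}:=\mathrm{Proj}_{\mathcal B_G}\Big(\frac1j\sum_{i=1}^j\Big(\widehat G^i+\frac{I_i}{p_i}r_i\xi_i^\top\Big)\Big).$$

### 3.1 Convergence

Write $\delta_j:=\|\widehat G^j-G\|_F$. Large residuals make the estimate noisier, but they also raise the probing rate. The next lemma, proved in Appendix C, shows that these effects balance.

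**Lemma 3.** *Against every adversary with lag $n+1$,*

$$
\mathbb E\sum_{j=1}^{\bar\jmath}\big(\delta_j^2+I_j\big)\le c\Big(L+\sqrt{L\,\mathbb E\varepsilon_*}\Big).
$$

### 3.2 Regret and Competitiveness

**Regret.** The first part of the next theorem is our main regret bound. The other two parts cover fully adaptive adversaries.

**Theorem 3.1.** *Let $\mathcal S$ be any compact set of stabilizable pairs.*

*(a) Against every adversary with lag $n+1$, Algorithm 2 satisfies*

$$
\mathbb E[\mathsf{Regret}]\le O\Big(\log T+\sqrt{\mathbb E[\varepsilon_*]\log T}\Big).
$$

*(b) If $(A,B)$ is known, a deterministic policy has $\mathsf{Regret}\le O(\log T+\sqrt{\varepsilon_*\log T})$ against every adversary.*

*(c) If $(A,B)$ is unknown, a deterministic policy has $\mathsf{Regret}\le O(\sqrt T+\sqrt{\varepsilon_*\log T})$ against every adversary.*

*Proof.* In each case, if the horizon ends before learning starts, then $T$ and the total cost are at most $c$. Assume otherwise.

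(a) Apply Theorem 2.1 with $J_0\le c$, $\mathsf N\le n+(n+1)\sum_jI_j$ and $\sum_t\delta(t)^2\le(n+1)\sum_j\delta_j^2$. Take expectations, and use Lemma 3 and Jensen's inequality.

(b) Run Algorithm 1 at every step, with $t_0=0$, $K_0=K$ and $\widehat G=G$. Apply Theorem 2.1.

(c) Run the procedure of Lemma 1. Then, for each $i=1,\dots,m$, play $v=T^{1/4}e_i$ followed by $h+n$ steps with $v=0$. Each such round begins and ends in a state of norm at most $c$, and it costs at most $c(\sqrt T+h)$. By (3), the first $n+1$ states after the pulse, divided by $T^{1/4}$, estimate $Ge_i$ to within $cT^{-1/4}$. Start Algorithm 1 after the last round and keep this estimate fixed. Theorem 2.1 applies with $\mathsf N=0$ and $J_0+\sum_t\delta(t)^2\le c\sqrt T$. ∎

**Competitive Ratio.** We can now state the improvement of (1).

**Theorem 3.2.** *For every $(A,B)\in\mathcal S$ and all fixed sequences $w,\widehat w$, Algorithm 2 satisfies*

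$$
\frac{\mathbb E[\mathsf{ALG}]}{\mathsf{OPT}}\le1+\|H\|\min\Big\{\frac{\varepsilon}{\mathsf{OPT}},\frac1C\Big\}+O\Big(\frac{\log T+\sqrt{\min\{\varepsilon,\mathsf{OPT}\}\log T}}{\mathsf{OPT}}\Big).
$$

*Moreover, simultaneously for all $\beta\in(0,1]$,*

$$
\frac{\mathbb E[\mathsf{ALG}]}{\mathsf{OPT}}\le1+2(\|H\|+\beta)\frac{\varepsilon}{\mathsf{OPT}+C\varepsilon}+O\Big(\frac{\log T}{\beta\,\mathsf{OPT}}\Big).
$$

*If $(A,B)$ is known, the policy of Theorem 3.1(b) satisfies both bounds on every run, against every adversary.*

*Proof.* By Theorem 3.1 and (2),

$$
\mathbb E[\mathsf{ALG}]\le\mathsf{OPT}+\|H\|\varepsilon_*+cL+c\sqrt{L\varepsilon_*}.
$$

The first bound follows from the second inequality in (2). For the second bound, use $c\sqrt{L\varepsilon_*}\le\beta\varepsilon_*+c^2L/(4\beta)$ together with

$$
\min\Big\{\frac{\varepsilon}{\mathsf{OPT}},\frac1C\Big\}\le\frac{2\varepsilon}{\mathsf{OPT}+C\varepsilon}.
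$$

For a known system, the same computation holds without expectations. ∎

In particular, exact predictions give expected cost at most $\mathsf{OPT}+O(\log T)$ on an unknown system. Theorem 3.1 also transfers the robustness of any member of $\Pi$. If some $\pi\in\Pi$ is $\Gamma$-competitive for the true system, then $\mathbb E[\mathsf{ALG}]\le(\Gamma+\beta)\mathsf{OPT}+O(\beta^{-1}\log T)$, whatever the predictions.

## 4 Case Studies: Two Lower Bounds

Two families of systems show the limits of Theorem 3.1. In both, $m=1$, $Q=I$, $R=1$ and $\overline w=4$. The proofs are in Appendix D.

### 4.1 Family 1: Unknown Gain and Offset

Let $n=2$, and let $\mathcal S$ consist of the pairs

$$
A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}b\\0\end{bmatrix},\qquad(a,b)\in[1,2]^2 .
$$

When the second state is constant, a constant action reveals only one combination of $a$ and $b$.

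**Theorem 4.1.** *For every $\bar\varepsilon\in[1,T]$ and every randomized policy, even one that knows $\bar\varepsilon$, there are a system in this family and fixed sequences $w,\widehat w$ with $\varepsilon\le\bar\varepsilon$ such that*

$$
\mathbb E[\mathsf{Regret}]\ge\Omega\Big(\sqrt{\bar\varepsilon\log(1+T/\bar\varepsilon)}\Big).
$$

For any fixed $\nu>0$, the minimax regret on this family is therefore $\Theta(\sqrt{\bar\varepsilon\log T})$ throughout $\log T\le\bar\varepsilon\le T^{1-\nu}$. Algorithm 2 attains it without knowing $\bar\varepsilon$.

### 4.2 Family 2: Unknown Feedback through a Delay Line

Let $n\ge2$, and let $\mathcal S$ consist of the controllable pairs

$$
A=\sum_{k=1}^{n-1}e_{k+1}e_k^\top+b\,e_1e_n^\top,\qquad B=e_1,\qquad b\in[0,1].
$$

An action reaches the unknown coefficient after $n$ steps, so an adversary with lag $n$ can hide its effect.

**Theorem 4.2.** *For all large $T$ and every randomized policy, there are a system in this family and an adversary with lag $n$ such that $\varepsilon\le c$ on every run, while*

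$$
\mathbb E[\mathsf{ALG}-\mathsf{OPT}]\ge\mathbb E[\mathsf{Regret}]\ge\Omega(\sqrt T).
$$

*For a deterministic policy, the perturbations can be fixed in advance.*

Thus Theorem 3.1(a) fails with lag $n$ in place of $n+1$, and it fails for every deterministic policy. The term $\sqrt T$ in Theorem 3.1(c) is optimal.

## 5 Concluding Remarks

A guarantee of the form (1) needs neither slowly varying signals nor knowledge of the system. The cost of learning the system grows with the square root of the prediction error and only logarithmically with the horizon.

Some questions remain. For $1\le\bar\varepsilon<\log T$, and for $\bar\varepsilon$ close to $T$, our upper and lower bounds differ by a factor of at most $O(\sqrt{\log T})$. We have not optimized the dependence on $\mathcal S$ or the dimension, and the stabilization cost can be very large. Lemmas 1 and 2 each use a nonconvex search in a dimension independent of $T$, for which we claim no efficient algorithm. Finally, our policies use the bound $\overline w$, whereas the policy of [1] does not.

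## Appendix A: Useful Lemmas

We use the following fact repeatedly. If all matrices in a compact set have spectral radius at most $\rho_0$, and $\rho'>\rho_0$, then $\|X^k\|\le c(\rho')^k$ uniformly over the set. This follows from Cauchy's integral formula, since the resolvents are uniformly bounded on the circle of radius $\rho'$.

### A.1 Proof of Lemma 1

For $\theta=(A,B)$, let $\mathcal M(\theta):=(B;AB;\dots;A^nB)$, and let $K(\theta)$ be its Riccati gain.

Suppose first that $\theta$ and $\theta'=(A',B')$ lie in $\mathcal S$ and that $\mathcal M(\theta)=\mathcal M(\theta')$. Then $B=B'$, and $(A-A')A^kB=0$ for $0\le k<n$. So $A$ and $A'$ agree on the controllable subspace $\mathcal C$ of $\theta$. The matrix $A-BK(\theta')$ preserves $\mathcal C$, and on $\mathcal C$ it agrees with the stable matrix $A'-B'K(\theta')$. On $\mathbb R^n/\mathcal C$ it induces the same map as the stable matrix $A-BK(\theta)$. Hence it is stable.

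The spectral radius of $A-BK(\theta')$ is continuous on the compact set $\mathcal S\times\mathcal S$. Its maximum over the pairs with $\mathcal M(\theta)=\mathcal M(\theta')$ is therefore below some $\rho_0<1$. By compactness, there is $\delta_0>0$ such that the spectral radius is at most $\rho_0$ whenever $\|\mathcal M(\theta)-\mathcal M(\theta')\|_F\le\delta_0$. Let $\kappa$ bound $\|A-BK(\theta')\|$ on $\mathcal S\times\mathcal S$.

The procedure is as follows. For $i=1,\dots,m$, at time $s=(i-1)(n+1)$, play $u_s=a_ie_i$ and then $n$ zero actions. We have

$$
\big\|a_i^{-1}(x_{s+1};\dots;x_{s+n+1})-\mathcal M(\theta)e_i\big\|\le c(1+\|x_s\|)/a_i .
$$

Taking $a_i$ to be a large constant multiple of $1+\|x_s\|$ gives an estimate within $\delta_0/2$ of $\mathcal M(\theta)$. Choose any $\theta'\in\mathcal S$ with $\mathcal M(\theta')$ within $\delta_0/2$ of this estimate, and return $K_0:=K(\theta')$. The procedure has a constant number of steps, so its states and actions are bounded by a constant. ∎

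### A.2 Proof of Lemma 2

Let $\delta:=\|\widehat G-G\|_F$. The feasible point $\bar A$ has objective value at most $c\delta$, and therefore so does $X$. It follows that

$$
\|(X-\bar A)\bar A^iB\|\le c\delta\qquad(0\le i<n).
$$

By the Cayley–Hamilton theorem, $\bar A^j=\sum_{i<n}a_{j,i}\bar A^i$, where $(a_{j,i})_{i<n}$ is the first column of the $j$th power of the companion matrix of $\bar A$. The companion matrices of members of $\mathcal X$ form a compact set, with spectral radii at most $\rho_0$. Hence $|a_{j,i}|\le c\rho^j$, and so $\|(X-\bar A)\bar A^jB\|\le c\delta\rho^j$ for all $j\ge0$. Finally,

$$
X^k\widehat G_1-\bar A^kB=X^k(\widehat G_1-B)+\sum_{j=0}^{k-1}X^{k-1-j}(X-\bar A)\bar A^jB
$$

has norm at most $c\delta(k+1)\rho^k$. Summing over $k\ge0$ proves the lemma. ∎

### A.3 Representing the Benchmark

For $\pi\in\Pi$, let $x^\pi,u^\pi$ be its trajectory from $x_0$ on the realized perturbations. Set $v_t^\pi:=u_t^\pi+K_0x_t^\pi$.

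**Lemma 4.** *There is a constant $V\ge\sqrt m$ with the following property. For each $\pi\in\Pi$ there is a matrix $U^\circ$ with $\|U^\circ\|_F\le V$ such that, whatever actions generated the features, $v_t^\circ:=U^\circ\phi_t$ satisfies*

$$
\|v_t^\circ\|\le V,\qquad\|v_t^\circ-v_t^\pi\|\le c\rho^{t-t_0}\qquad(t_0\le t<T).
$$

*Proof.* For all integers $s$ and $t$, define

$$
\bar u_s:=\sum_{k\ge1}M_kw_{s-k}+\sum_{k\in\mathbb Z}N_k\widehat w_{s+k},\qquad
\bar x_t:=\sum_{s=-\infty}^{t-1}F^{t-1-s}(w_s+B\bar u_s).
$$

These sequences are bounded, and $x_t^\pi-\bar x_t=F^t(x_0-\bar x_0)$ for $t\ge0$. Thus $v_t^\pi$ is within $c\rho^t$ of

$$
\bar u_t+(K_0-K)\bar x_t=\sum_{k\ge1}M_k'w_{t-k}+\sum_{k\in\mathbb Z}N_k'\widehat w_{t+k}.
$$

The coefficients $M_k',N_k'$ do not depend on $t$. They are sums of convolutions of sequences that decay at a rate strictly below $\rho$, so $\|M_k'\|,\|N_k'\|\le c\rho^{|k|}$.

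Define $v_t^\circ$ by deleting from the first sum the terms with $t-k<t_0$. This changes its value by at most $c\rho^{t-t_0}$. Also $\|v_t^\circ\|\le c$, since $w$ and $\widehat w$ are bounded.

Because $w_s=[I,-A,-B](x_{s+1};x_s;u_s)$, we have $v_t^\circ=U^\circ\phi_t$, where $U^\circ$ has blocks $\rho^{-k/2}M_k'[I,-A,-B]$ and $\rho^{-|k|/2}N_k'$. The squared Frobenius norms of these blocks sum to at most $c$. ∎

## Appendix B: Proof of Theorem 2.1

Fix the run. Since $\|v_t\|\le V$ and $\bar A\in\mathcal X$, the vectors $x_t,u_t,\phi_t$ have norm at most $c$ for $t\ge t_0$.

Freeze the realized perturbations and the actions before $t_0$. Let $J$ be the total cost as a function of the inputs $(v_{t_0},\dots,v_{T-1})$. Write $v$ for the inputs actually played, so that $J(v)=\mathsf{ALG}$ and $\min J\ge\mathsf{OPT}$.

**The benchmark.** Let $\pi$ minimize $\mathsf{ALG}(\pi)$ over $\Pi$, and take $U^\circ,v^\circ$ from Lemma 4. At time $t$, the trajectory driven by $v^\circ$ from $x_{t_0}$ differs from that of $\pi$ by at most $c(1+t-t_0)\rho^{t-t_0}$. Both trajectories are bounded, so

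$$
J(v^\circ)\le J_0+\mathsf{ALG}(\pi)+c. \tag{4}
$$

**Curvature.** Let $g:=\nabla J(v)$. Then $J(v+d)=J(v)+\langle g,d\rangle+\mathcal Q(d)$, where $\mathcal Q(d)$ is the cost of the trajectory $(x',u')$ driven by $d$ from the zero state with no perturbations. Stability gives $\mathcal Q(d)\le c\|d\|^2$. The identity $d_t=u_t'+K_0x_t'$ gives $\mathcal Q(d)\ge\|d\|^2/c$. Taking $d=v^\circ-v$, and then taking $d$ to be a small constant multiple of $-g$, yields

$$
J(v)-J(v^\circ)\le\langle g,v-v^\circ\rangle-\frac1c\|v-v^\circ\|^2,\qquad \|g\|^2\le c(\mathsf{ALG}-\mathsf{OPT}). \tag{5}
$$

**Gradient error.** Differentiating the cost gives

$$
g_t=2Ru_t+2\sum_{k=1}^{T-1-t}G_k^\top\big(Qx_{t+k}-K_0^\top Ru_{t+k}\big)+2G_{T-t}^\top Px_T .
$$

In particular, $\|g_t\|\le c$. Let $\mathcal I$ be the set of learning steps with $t+h\le T-1$. At most $\mathsf N+h$ times $t\ge t_0$ lie outside $\mathcal I$. For $t\in\mathcal I$, Lemma 2 gives $\|\widehat g_t-g_t\|\le c(\delta(t)+\rho^h)$. With $\Psi:=J_0+\mathsf N+\sum_t\delta(t)^2+L$, this and (5) imply

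$$
\sum_{t\in\mathcal I}\|\widehat g_t-g_t\|^2\le c\Psi,\qquad
\sum_{t\in\mathcal I}\|\widehat g_t\|^2\le c(\Psi+\mathsf{ALG}-\mathsf{OPT}). \tag{6}
$$

**The learners.** Consider one learner, with turns $\tau_1<\dots<\tau_\ell$ in $\mathcal I$. Put

$$
S_k:=1+\sum_{i\le k}\|\widehat g_{\tau_i}\|^2,\qquad d_k:=\|U_{\tau_k}-U^\circ\|_F\le2V,\qquad d_{\ell+1}:=0.
$$

By Lemma 4, every set onto which the learner projects contains $U^\circ$. These sets are closed and convex, so projection does not increase the distance to $U^\circ$. Expanding the squared distance after an update gives

$$
\langle\widehat g_{\tau_k},v_{\tau_k}-v^\circ_{\tau_k}\rangle\le\frac{\sqrt{S_k}}2\big(d_k^2-d_{k+1}^2\big)+\frac{\|\widehat g_{\tau_k}\|^2\|\phi_{\tau_k}\|^2}{2\sqrt{S_k}} .
$$

Since $S_k$ is nondecreasing, the first terms sum to at most $2V^2\sqrt{S_\ell}$. Since $\sum_k\|\widehat g_{\tau_k}\|^2/\sqrt{S_k}\le2\sqrt{S_\ell}$, the second terms sum to at most $c\sqrt{S_\ell}$. Adding over the $h+1\le cL$ learners, and using Cauchy–Schwarz and (6),

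$$
\sum_{t\in\mathcal I}\langle\widehat g_t,v_t-v_t^\circ\rangle\le c\sqrt{L(\Psi+\mathsf{ALG}-\mathsf{OPT})}. \tag{7}
$$

**Conclusion.** In the first inequality of (5), each time outside $\mathcal I$ contributes at most $c$. For $t\in\mathcal I$, split $g_t=\widehat g_t+(g_t-\widehat g_t)$ and use

$$
\langle g_t-\widehat g_t,v_t-v_t^\circ\rangle-\frac1c\|v_t-v_t^\circ\|^2\le\frac c4\|g_t-\widehat g_t\|^2 .
$$

Together with (4), (6) and (7), this gives

$$
\mathsf{Regret}\le c\Psi+c\sqrt{L(\Psi+\mathsf{ALG}-\mathsf{OPT})}.
$$

We may assume $\mathsf{Regret}\ge0$. By (2), $\mathsf{ALG}-\mathsf{OPT}\le\mathsf{Regret}+\|H\|\varepsilon_*$. Since $L\le\Psi$, it follows that

$$
\mathsf{Regret}\le c\Psi+c\sqrt{L\varepsilon_*}+\tfrac12\mathsf{Regret}.
$$

Rearranging proves the theorem. ∎

## Appendix C: Proof of Lemma 3

Let $q_j:=\mathcal Ox_{s_j}+\mathcal Ww_{[j]}-Z_jz_j$. By (3),

$$
r_j=\mathcal T(G-\widehat G^j)v_{[j]}+q_j,\qquad\text{so}\qquad\|q_j\|\le\|r_j\|+c\delta_j. \tag{8}
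$$

The projections and the bound $\|v_t\|\le V$ ensure that $\delta_j,\|q_j\|,\|r_j\|\le c$. These constants do not depend on $\alpha_1$. Put

$$
\Delta:=\sum_{j\le\bar\jmath}\delta_j^2,\qquad\bar\alpha:=\mathbb E[\alpha_{\bar\jmath+1}].
$$

### C.1 Upper Bound on the Estimation Error

Let $\mathcal F_j$ be generated by the random draws before block $j$. The last perturbation in block $j$ is $w_{s_j+n}$. Because the lag is $n+1$, all of $w_{[j]}$ depends only on actions before $s_j$. Hence $q_j$ is $\mathcal F_j$-measurable, as are $\widehat G^j$ and $p_j$. This is the only use of the lag.

When $I_j=1$, equation (8) reads $r_j=(G-\widehat G^j)\xi_j+q_j$. Since $\mathbb E\xi_j=0$, $\mathbb E\xi_j\xi_j^\top=I$ and $\|\xi_j\|^2=m$,

$$
\mathbb E\Big[\frac{I_j}{p_j}r_j\xi_j^\top\,\Big|\,\mathcal F_j\Big]=G-\widehat G^j,\qquad
\mathbb E\Big[\Big\|\frac{I_j}{p_j}r_j\xi_j^\top\Big\|_F^2\,\Big|\,\mathcal F_j\Big]=\frac{m(\delta_j^2+\|q_j\|^2)}{p_j}.
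$$

The matrices $\widehat G^i+(I_i/p_i)r_i\xi_i^\top-G$ are thus martingale differences. Projection onto $\mathcal B_G$ does not increase the distance to $G$, so

$$
\mathbb E\delta_{j+1}^2\le\frac m{j^2}\sum_{i=1}^j\mathbb E\,\frac{\delta_i^2+\|q_i\|^2}{p_i}.
$$

Sum over $j$, using $\sum_{j\ge i}j^{-2}\le2/i$ and $1/(ip_i)=1/i+1/\alpha_i$. The terms with $1/i$, together with $\delta_1^2$, contribute at most $cL$. Applying (8) and $\alpha_i\ge\alpha_1$ to the remaining terms gives

$$
\mathbb E\Delta\le c_1L+c_1\,\mathbb E\sum_i\frac{\|r_i\|^2}{\alpha_i}+\frac{c_1}{\alpha_1}\mathbb E\Delta,
$$

where $c_1$ does not depend on $\alpha_1$. We set $\alpha_1:=\max\{1,2c_1\}$, which lets us absorb the last term into the left side.

The residuals are bounded and $\alpha_i,L\ge1$, so $\alpha_{i+1}\le c\alpha_i$. Therefore

$$
\frac{\|r_i\|^2}{\alpha_i}=L\,\frac{\alpha_{i+1}^2-\alpha_i^2}{\alpha_i}\le cL(\alpha_{i+1}-\alpha_i).
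$$

This telescopes. Since also $p_j\le\alpha_{\bar\jmath+1}/j$, we obtain

$$
\mathbb E\Delta\le cL\bar\alpha,\qquad\mathbb E\sum_jI_j=\mathbb E\sum_jp_j\le cL\bar\alpha. \tag{9}
$$

### C.2 Upper Bound on the Residuals

Fix a run. Let $\lambda$ attain $\varepsilon_*$, and put $y:=w-\lambda\widehat w$ and $Z^\circ:=[\mathcal O,\lambda\mathcal W]\in\mathcal B_Z$. Then

$$
r_j=(Z^\circ-Z_j)z_j+\zeta_j,\qquad\zeta_j:=\mathcal Wy_{[j]}+\mathcal T(G-\widehat G^j)v_{[j]}.
$$

The identity $Py_t=\psi_t(y)-F^\top\psi_{t+1}(y)$ gives $\sum_t\|y_t\|^2\le c\varepsilon_*$. Hence $\sum_j\|\zeta_j\|^2\le c(\varepsilon_*+\Delta)$. Using $\eta\|z_j\|^2\le1$,

$$
\begin{aligned}
\|Z_{j+1}-Z^\circ\|_F^2-\|Z_j-Z^\circ\|_F^2&\le2\eta\langle r_j,\zeta_j-r_j\rangle+\eta\|r_j\|^2\\
&\le-\frac\eta2\|r_j\|^2+2\eta\|\zeta_j\|^2 .
\end{aligned}
$$

Summing over $j$ yields $\sum_j\|r_j\|^2\le c(1+\varepsilon_*+\Delta)$ on every run. By Jensen's inequality and (9),

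$$
\bar\alpha^2\le\alpha_1^2+\frac1L\,\mathbb E\sum_j\|r_j\|^2\le c+\frac{c\,\mathbb E\varepsilon_*}{L}+c\bar\alpha .
$$

Thus $\bar\alpha\le c\big(1+\sqrt{\mathbb E\varepsilon_*/L}\big)$. Substituting this into (9) proves the lemma. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.1

We construct a distribution over instances and bound the average regret of every deterministic policy. The theorem then follows by averaging over the random seed of a randomized policy.

**The instances.** Solving the Riccati equation gives

$$
P=\mathrm{diag}\Big(1,\,1+\frac{a^2}{1+b^2}\Big),\qquad K=\frac{ab}{1+b^2}e_2^\top,\qquad F=\frac a{1+b^2}e_1e_2^\top .
$$

Let $\chi(\omega):=\cos^2(\pi\omega/2)$ on $[-1,1]$, and zero elsewhere. This is a continuously differentiable density with mean zero, and $\int(\chi')^2/\chi=\pi^2$. Draw $(a,b)$ from the density $\chi_0(a,b):=4\chi(2a-3)\chi(2b-3)$, and draw $\omega_0,\dots,\omega_{T-1}$ independently from $\chi$. Define

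$$
\Lambda:=\sum_{t=0}^{T-1}\frac1{t+\bar\varepsilon}\ge\log(1+T/\bar\varepsilon)\ge\log2,\qquad
\sigma_t^2:=\frac{\bar\varepsilon}{2\Lambda(t+\bar\varepsilon)}<1 .
$$

Set $x_0=\widehat w_t=e_2$ and $w_t=e_2+\sigma_t\omega_te_1$. We have $Pe_1=e_1$ and $F^2=0$, and $F^\top e_1$ is a multiple of $e_2$ of norm at most one. Hence $\varepsilon\le2\sum_t\sigma_t^2=\bar\varepsilon$ always.

The second coordinate of the state is always $1$. The first coordinate of $x_{t+1}$ is $y_t:=a+bu_t+\sigma_t\omega_t$. Up to terms that do not depend on the actions, the cost is $\sum_t(u_t^2+y_t^2)$. The $0$-confident controller always plays $u^*:=-ab/(1+b^2)$, which minimizes $u^2+(a+bu)^2$. Put $d_t:=\mathbb E(u_t-u^*)^2$ and $d:=\sum_td_t$. If $d=\infty$, the average regret is infinite. Otherwise, since $\omega_t$ is centered and independent of $(a,b,u_t)$,

$$
\mathbb E[\mathsf{Regret}]\ge\sum_t\mathbb E\big[(1+b^2)(u_t-u^*)^2\big]\ge d .
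$$

**The information inequality.** The joint density of $(a,b,y_0,\dots,y_{t-1})$ is

$$
f=\chi_0(a,b)\prod_{s<t}\frac1{\sigma_s}\chi\Big(\frac{y_s-a-bu_s}{\sigma_s}\Big),
$$

where each $u_s$ is a function of $y_0,\dots,y_{s-1}$. All derivatives below are in $(a,b)$. In these variables $f$ is continuously differentiable and compactly supported, and its gradient vanishes wherever $f$ does.

For the vector field $X:=(-u^*,1)$, direct computation gives

$$
X\cdot\nabla(a+bu_s)=u_s-u^*,\qquad X\cdot\nabla u^*=-\frac a{(1+b^2)^2}\le-\frac1{25}.
$$

Define

$$
\Xi_t:=\frac{\operatorname{div}(fX)}f=\frac{\operatorname{div}(\chi_0X)}{\chi_0}-\sum_{s<t}\frac{u_s-u^*}{\sigma_s}\,\frac{\chi'(\omega_s)}{\chi(\omega_s)} .
$$

Integration by parts gives $\mathbb E[(u_t-u^*)\Xi_t]=\mathbb E[X\cdot\nabla u^*]\le-1/25$. Each ratio $\chi'(\omega_s)/\chi(\omega_s)$ is centered and independent of $(a,b,\omega_0,\dots,\omega_{s-1})$. The summands of $\Xi_t$ are therefore orthogonal, and

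$$
\mathcal J_t:=\mathbb E\,\Xi_t^2=c_0+\pi^2\sum_{s<t}\frac{d_s}{\sigma_s^2}
$$

for a finite absolute constant $c_0$. By Cauchy–Schwarz, $d_t\mathcal J_t\ge1/625$.

**Summing over time scales.** We have $\sum_{t\ge0}(t+\bar\varepsilon)^{-2}\le2/\bar\varepsilon$ and $\sum_{t>s}(t+\bar\varepsilon)^{-2}\le1/(s+\bar\varepsilon)$. Thus

$$
\sum_t\frac{\mathcal J_t}{(t+\bar\varepsilon)^2}\le\frac{2c_0+2\pi^2\Lambda d}{\bar\varepsilon}.
$$

A second application of Cauchy–Schwarz gives

$$
\Lambda^2\le\Big(\sum_t\frac1{\mathcal J_t}\Big)\Big(\sum_t\frac{\mathcal J_t}{(t+\bar\varepsilon)^2}\Big)\le\frac{1250\,d\,(c_0+\pi^2\Lambda d)}{\bar\varepsilon}.
$$

Hence $d\ge\Omega\big(\min\{\bar\varepsilon\Lambda^2,\sqrt{\bar\varepsilon\Lambda}\}\big)$. Since $\bar\varepsilon\ge1$ and $\Lambda\ge\log2$, this is $\Omega(\sqrt{\bar\varepsilon\Lambda})$. ∎

### D.2 Proof of Theorem 4.2

Set $x_0=e_1$ and $\widehat w_t=2e_1-e_2$. Write $y_t:=u_t+1$ for $t\ge0$, and $y_t:=0$ for $t<0$. Let $Y:=\beta\sqrt T$ for a small constant $\beta$ chosen below, and take $T$ large enough that $Y\ge1$.

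**First instance.** Let $b=0$ and $w=\widehat w$. By induction, $x_t=e_1+(y_{t-1};\dots;y_{t-n})$. Counting only the actions and the first state coordinates, and using $P\succeq I$,

$$
\mathsf{ALG}\ge\sum_{t=0}^{T-1}\big((y_t-1)^2+(y_t+1)^2\big)=2T+2\sum_ty_t^2 .
$$

The constant action $-1$ shows that $\mathsf{OPT}\le2T+c$. Let $\mathcal E$ be the set of random seeds for which $\sum_ty_t^2\le Y$ on this instance. If $\Pr(\mathcal E)\le1/2$, then $\mathbb E[\mathsf{ALG}-\mathsf{OPT}]\ge Y-c$.

**Second instance.** Suppose instead that $\Pr(\mathcal E)>1/2$. Let $b:=Y^{-1/2}$, and let the adversary play

$$
w_t=\begin{cases}\widehat w_t-b\,y_{t-n}e_1&\text{if }\sum_{s\le t-n}y_s^2\le Y,\\ \widehat w_t&\text{otherwise.}\end{cases}
$$

This adversary has lag $n$, and $\sum_t\|w_t-\widehat w_t\|^2\le1$ always. Hence $\varepsilon\le c$ and $\|w_t\|\le4$. For seeds in $\mathcal E$, the perturbation cancels the term $be_1e_n^\top x_t$ at every step. The states and actions then coincide with those of the first instance, so $\mathsf{ALG}\ge2T$.

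To bound $\mathsf{OPT}$, let $z:=-b/(n+1)$, and choose each offline action so that the first coordinate of the next state equals $1+z$. From time $n$ on, the state is $e_1+z(1;\dots;1)$ and the action is

$$
-1+(1-b)z-e_1^\top(w_t-\widehat w_t).
$$

Without the last term, the stage cost is

$$
(1+z)^2+(n-1)z^2+\big(1-(1-b)z\big)^2\le2+2bz+(n+1)z^2=2-\frac{b^2}{n+1}.
$$

The last term adds at most $c\sum_t\|w_t-\widehat w_t\|\le c\sqrt T$ in total. The first $n$ stages and the terminal cost add at most $c$. Therefore

$$
\mathsf{OPT}\le2T-\Big(\frac1{(n+1)\beta}-c\Big)\sqrt T,
$$

with $c$ independent of $\beta$. Choose $\beta$ so that the bracket is at least $1$. Since $\mathsf{ALG}\ge\mathsf{OPT}$ on every run, $\mathbb E[\mathsf{ALG}-\mathsf{OPT}]\ge\sqrt T/2$.

In both instances $\varepsilon\le c$, so (2) gives $\mathsf{Regret}\ge\mathsf{ALG}-\mathsf{OPT}-c$. This proves the bound. For a deterministic policy, the interaction can be simulated beforehand, which fixes the perturbations in advance. ∎
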